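\documentclass[review,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for semiparametric IPW estimation of conditional average treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Zhu gave the linear representation and the limit law of an inverse probability weighting (IPW) estimator of the conditional average treatment effect, with the propensity score smoothed over an estimated index. This paper proves their result by elementary moment bounds. One pointwise inequality deals with the estimated index, the random denominator and the inverse weights together, and one variance bound then yields the influence function. No uniform convergence rate is used, and their restriction on the order of the kernel turns out to be unnecessary. The printed theorem leaves some regularity conditions unstated and is false without any addition, as two examples show. We state the additional conditions and verify those on the first stage in three settings, two of which allow the density of the index to vanish.
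\end{abstract}

\end{frontmatter}

\section{Introduction}

The effect of a treatment often varies with a few characteristics of the individual, while many more are needed to remove confounding. Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes and $Y=Y(D)$ the response. Following \citet{RR1983}, suppose that
\[
(Y(0),Y(1))\perp D\mid X,\qquad X=(Z^\top,U^\top)^\top\in R^l\times R^{k-l}.
\]
The target is the conditional average treatment effect $\tau(z)=E[Y(1)-Y(0)\mid Z=z]$.

For the unconditional effect, \citet{HIR2003} showed that weighting by a nonparametric estimate of the propensity score $p(X)=E(D\mid X)$ is efficient. \citet{AHL2015} found that a kernel estimate of $p$ also reduces the variance in estimating $\tau(z)$. \citet{ZZ2020} assumed $p(X)=q(V^\top X)$ and smoothed over an estimated index $\hat V^\top X$, calling the resulting estimator $IPW$-$S$. Their Theorem~1 says that the variance reduction occurs when the index contains all of $Z$, and that otherwise $IPW$-$S$ behaves as if $p$ were known. Related results are available for outcome regression \citep{LZZ2020}, quantile effects \citep{ZGZ2020} and doubly robust estimation \citep{YGZ2020}.

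The established route to such theorems is that of \citet{AHL2015}. It starts from a uniform convergence rate for the estimated score, expands the estimator, and then analyses sums of Nadaraya--Watson weights with random denominators. An estimated index calls for a further argument; \citet{FRS2023} give one for kernel regression at a point, using a twice differentiable kernel. The proofs of \citet{ZZ2020} are in a separate supplement that was not available to us, so our comparison is with this route, whose uniform rate appears in their Corollary~2. We replace it by three short steps.

First, trimming makes the inverse weight a bounded Lipschitz function of the score. Its Taylor inequality therefore holds on the whole line, and we can simply take expectations, one observation at a time. The same inequality absorbs $\hat V$, using only that the kernel is Lipschitz.

Second, the remaining linear term has nonrandom denominators, and one variance bound reduces it to a sum of independent variables.

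Third, the summands involve a smoothed conditional expectation, given $V^\top X$, of a function concentrated near $Z=z$. If the index determines $Z$, conditioning preserves this concentration. If not, conditioning spreads the function out and makes it negligible. One free coordinate of $Z$ is enough, so no relation between the dimensions and the order of the kernel is needed.

The tools are classical. The form of the correction term is that of \citet{Newey1994}. The second step is the Hoeffding projection as used by \citet{PSS1989}. Bounding a local averaging operator in mean and then passing to a dense class of functions is the method of \citet{Stone1977}. Moment bounds for leave-one-out kernel estimates in a denominator also appear in \citet{DP2016}. What we contribute is the short argument obtained by combining these tools with the inequality of the first step.

One qualification is needed. Read literally, Theorem~1 of \citet{ZZ2020} is false: its conditions control neither the bias nor the denominator of the estimated score, and they admit boundary points $z$. We prove both of its conclusions for the same kernels, bandwidths and estimators $\hat V$, after adding the conditions (R1)--(R3) below.

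Section~2 gives the estimator and the results. Section~3 shows by example why the printed conditions do not suffice, and Section~4 concludes. The Appendix lists the conditions of Zhou and Zhu, and all proofs follow it.

\section{The estimator and its asymptotic properties}

\subsection{Preliminary of estimation}

Let $\cW_i=(X_i,D_i,Y_i)$, $i=1,\dots,n$, be independent copies of $\cW=(X,D,Y)$. Assume that $p(X)=q(S)$, where $S=V^\top X$ and $V$ is a $k\times r$ matrix with orthonormal columns. We write $b$ for the first-stage bandwidth, called $h_2$ by Zhou and Zhu, and put $\cH_b(v)=b^{-r}\cH(v/b)$ and $K_i=K((Z_i-z)/h)$. With
\[
\psi(p,\cW)=\frac{DY}{p}-\frac{(1-D)Y}{1-p},\qquad
\hat q_i=\frac{\sum_{j\ne i}D_j\cH_b(\hat V^\top(X_j-X_i))}{\sum_{j\ne i}\cH_b(\hat V^\top(X_j-X_i))},
\]
the estimator $IPW$-$S$ and its trimmed version are
\[
\hat\tau_S(z)=\frac{\sum_iK_i\psi(\hat q_i,\cW_i)}{\sum_iK_i},\qquad
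\tilde\tau_S(z)=\frac{\sum_iK_i\psi([\hat q_i],\cW_i)}{\sum_iK_i}.
\]
Here $[y]$ is the point of $[\kappa,1-\kappa]$ nearest to $y$, for a fixed $\kappa\in(0,c)$ with $c$ as in (C1). We set $[\hat q_i]=1/2$ if $\hat q_i$ is undefined. Zhou and Zhu state their theorem for $\hat\tau_S$ and use $\tilde\tau_S$ in their simulations.

\subsection{The additional conditions}

Let $\cS$ be the support of $S$, let $g$ be its density, and let $|\cdot|$ be the maximum norm. The population version of the denominator of $\hat q_i$ is $G(v)=E\cH_b(S-v)$. Fix any $c_0\in(0,1)$, and call $v\in\cS$ \emph{regular} if
\begin{equation}\label{reg}
G(v)>c_0\,g(v')\quad\text{whenever }|v'-v|\le 2b.
\end{equation}
At a regular point define the weight and the first-stage bias by
\[
\omega(v,v')=\frac{\cH_b(v'-v)}{G(v)},\qquad
\beta(v)=E[\omega(v,S)\{q(S)-q(v)\}].
\]
At other points set $\omega(v,\cdot)=0$ and $\beta(v)=1$. We use the following conditions.

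\begin{itemize}
\item[(R1)] The point $z$ is interior to the support of $Z$, and $\tau$ is $s$ times continuously differentiable near $z$. The variance function in the conclusion is continuous at $z$, and $\sup_{z'}E[Y^2\ind\{|Y|>L\}\mid Z=z']\to0$ as $L\to\infty$.
\item[(R2)] The function $q$ is Lipschitz, and $nE|K_1\beta(S_1)|=o(\sqrt{nh^l})$.
\item[(R3)] (Only for the untrimmed estimator.) Every point of $\cS$ is regular, and $nb^r\inf_{\cS}G/\log n\to\infty$.
\end{itemize}

Condition (R1) collects the usual requirements for the normal limit of a kernel regression, and is used even when $p$ is known. The other two hold in the following settings.

\begin{proposition}\label{prop}
Assume (C1)--(C6), and let $z$ be interior and $q$ Lipschitz. For small enough $c_0$ and large $n$:
\begin{itemize}
\item[(1)] If $G$ is bounded away from zero and $E[\cH_b(S-v)\{q(S)-q(v)\}]=O(b^{s_2})$, both uniformly on $\cS$, then (R2) and (R3) hold.
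\item[(2)] If $q$ and $g$ are $s_2$ times continuously differentiable on $R^r$, then (R2) holds.
\item[(3)] If $\cH\ge0$, $\cH(0)>0$ and $q$ is twice continuously differentiable, then (R2) holds. If also $nb^k/\log n\to\infty$, then (R3) holds.
\end{itemize}
\end{proposition}

The two hypotheses in (1) are those from which the usual uniform rate $O_p(b^{s_2}+\sqrt{\log n/(nb^r)})$ is derived. Parts (2) and (3) go further, since they allow $g$ to vanish on the boundary of $\cS$. Under (C2) this happens as soon as the index is proportional to a sum of two covariates.

\subsection{Asymptotic properties for IPW-S}

We keep the notation of \citet{ZZ2020}.
\begin{itemize}
\item $f$ is the density of $Z$, and $m_j(S)=E[Y(j)\mid S]$ for $j=0,1$.
\item $t=|Z\cap V^\top X|$ is the number of coordinates of $Z$ that are linear functions of $V^\top X$. It does not depend on the basis chosen for the index.
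\item $\displaystyle\psi^*(q(S),\cW)=\frac{D\{Y-m_1(S)\}}{q(S)}-\frac{(1-D)\{Y-m_0(S)\}}{1-q(S)}+m_1(S)-m_0(S)$.
\item $\sigma_S^2(z)$ and $\sigma_S^{*2}(z)$ are the variances of $\psi(q(S),\cW)$ and $\psi^*(q(S),\cW)$ given $Z=z$.
\end{itemize}

\begin{theorem}\label{main}
Assume (C1)--(C6), (R1) and (R2).
\begin{itemize}
\item[(1)] If $t<l$, then
\begin{align*}
\sqrt{nh^l}\{\tilde\tau_S(z)-\tau(z)\}
&=\frac1{\sqrt{nh^l}f(z)}\sum_{i=1}^n\{\psi(q(S_i),\cW_i)-\tau(z)\}K_i+o_p(1)\\
&\stackrel{\mathcal D}{\longrightarrow}N\big(0,\|K\|_2^2\sigma_S^2(z)/f(z)\big).
\end{align*}
\item[(2)] If $t=l$, then
\begin{align*}
\sqrt{nh^l}\{\tilde\tau_S(z)-\tau(z)\}
&=\frac1{\sqrt{nh^l}f(z)}\sum_{i=1}^n\{\psi^*(q(S_i),\cW_i)-\tau(z)\}K_i+o_p(1)\\
&\stackrel{\mathcal D}{\longrightarrow}N\big(0,\|K\|_2^2\sigma_S^{*2}(z)/f(z)\big).
\end{align*}
\end{itemize}
If (R3) also holds, then $P\{\hat\tau_S(z)=\tilde\tau_S(z)\}\to1$, so both statements hold for $\hat\tau_S(z)$.
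\end{theorem}

\begin{remark}
In part (1), Zhou and Zhu also require $s_2[2-l/(l-t)]+l>0$. This is not needed. As in their theorem, $\hat V$ may depend on the whole sample in any way.
\end{remark}

\begin{remark}
Let $\hat V=V$ be the matrix that selects a subvector $\tilde X$ of $X$. Theorem~\ref{main} then gives the two cases of their Theorem~3, for the estimator $IPW$-$N$ that smooths over $\tilde X$.
\end{remark}

\section{Some further studies on the conditions}

The two examples below satisfy (C1)--(C6) and (R1). Both have $l=r=1$, $t=0$, $z=1/2$ and $\hat V=V$, so they also meet the restriction in Remark~1. They play no part in the proof of Theorem~\ref{main}.

\subsection{Example 1 (first-stage bias)}

Let $(Z,U)$ be uniform on $[0,1]^2$, with $S=U$, $q(u)=(1+u)/3$, $Y(0)=0$ and $Y(1)=(1-U)q(U)$. Take $h=n^{-1/8}$, $b=n^{-1/6}$ and the fourth-order kernel
\[
K(y)=\cH(y)=\tfrac{105}{64}(1-y^2)^2(1-3y^2)\ind\{|y|\le1\}.
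\]
Then (R3) holds, but $\sqrt{nh}\{\hat\tau_S(z)-\tau(z)\}\to-\infty$ in probability. The ends of the support of $U$ contribute a bias of order $b^2$ rather than $b^4$; the calculation is at the end of the paper. Thus the bias condition in (R2) cannot be omitted, even for a linear $q$.

\subsection{Example 2 (empty windows)}

Let $X$ be uniform on $[0,1]^4$, with $V=(1,1,1,1)^\top/2$, $q(v)=(1+v)/4$ and $Y(j)=j$. Take $\cH$ of order two with $b=n^{-3/10}$, and the sixth-order Gaussian kernel $K$ with $h=n^{-1/12}$.

For small $v>0$ we have $P(S\le v)=2v^4/3$. Hence the gap between the two smallest $S_i$, multiplied by $n^{1/4}$, converges in law to a positive variable. With probability tending to one the gap exceeds $b$, and then some $\hat q_i$ equals $0/0$ while $K_i\ne0$. Without trimming or a condition such as (R3), the estimator need not be defined.

\section{Conclusion}

The asymptotic theory of $IPW$-$S$ follows from a pointwise Taylor inequality and a projection. Its two cases are the two possible limits of one conditional expectation. The argument needs neither a uniform rate nor, for the trimmed estimator, a lower bound on the density of the index. With higher-order kernels the first-stage boundary bias must be controlled by assumption. It would be natural to examine whether a local polynomial first stage removes this need.

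\section*{Appendix: Technical conditions}

These are the conditions of \citet{ZZ2020} that concern $IPW$-$S$.\footnote{Their conditions on the kernel order $s_1$ and bandwidth $h_1$ of $IPW$-$N$ are not used. They can be met in Section~3 with $s_1=4$, taking $h_1=n^{-1/6}$ and $\tilde X=U$ in Example~1, and $h_1=n^{-3/25}$ and $\tilde X=X$ in Example~2.}
\begin{itemize}
\item[(C1)] $(Y(0),Y(1))\perp D\mid X$, and $c<p(X)<1-c$ for some $c>0$.
\item[(C2)] The support $\chi$ of $X$ is a product of compact intervals. On their supports, the densities $f_X$ and $f$ are bounded above and away from zero, and have $s\ge r$ continuous derivatives.
\item[(C3)] For $j=0,1$, $E[Y(j)^2\mid X]$ is bounded and $m_j$ has $s$ continuous derivatives.
\item[(C4)] $\cH$ is a symmetric, continuously differentiable kernel of order $s_2$ supported on $[-1,1]^r$. $K$ is a symmetric kernel of order $s$ with $s$ continuous derivatives.
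\item[(C5)] $h,b\to0$ and $nh^l\to\infty$. Each of $nh^{2s+l}$, $\log n/(nb^{r+s_2})$, $b^{2s_2}h^{-2s_2-l}$ and $nh^lb^{2s_2}$ tends to zero.
\item[(C6)] The dimension $r$ is known, and $\hat V-V=O_p(n^{-1/2})$.
\end{itemize}
A kernel of order $s$ has integral one and absolutely convergent moments up to degree $s$, and $s$ is the first positive degree with a nonzero moment. As the variance formulas presuppose, $\|K\|_2<\infty$.

\section*{Supplementary material: Proofs}

\subsection*{Preliminary of the proofs}

Throughout, $n$ is large and $C$ denotes positive constants that do not depend on $n$ or on the point considered. Symmetry forces $s_2\ge2$, so (C5) gives
\begin{equation}\label{rates}
\frac bh\to0,\qquad \frac{\log n}{nb^{r+2}}\to0,\qquad
\sqrt{nh^l}\,\rho_n\to0,\quad\text{where }\rho_n=\frac1{\sqrt n}+\frac1{nb^r}.
\end{equation}
For the last limit, write $\sqrt{nh^l}/(nb^r)=\sqrt{nh^l}\,b^{s_2}/(nb^{r+s_2})$.

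Put $q_i=q(S_i)$, $\beta_i=\beta(S_i)$ and
\[
a_i=-\frac{\partial\psi}{\partial p}(q_i,\cW_i)=\frac{D_iY_i}{q_i^2}+\frac{(1-D_i)Y_i}{(1-q_i)^2},\qquad
\alpha=\frac{m_1}{q}+\frac{m_0}{1-q}.
\]
By (C1) and (C3), $E(a_i^2\mid X_i)\le C$ and $E(a_i\mid S_i)=\alpha(S_i)$. By rearrangement,
\begin{equation}\label{star}
\psi^*(q_i,\cW_i)=\psi(q_i,\cW_i)-(D_i-q_i)\alpha(S_i).
\end{equation}
From \eqref{reg},
\begin{equation}\label{rows}
E|\omega(v,S)|\le C,\qquad E|\omega(S,v)|\le C\qquad(v\in\cS).
\end{equation}
Since $q$ is Lipschitz, it follows that $|\beta|\le Cb$ at regular points, and so $|\beta|\le1$ everywhere. The lemmas below do not use the bias condition in (R2).

We quote two standard inequalities for independent centred variables $\varepsilon_j$ with $|\varepsilon_j|\le L$ \citep[Chapter~2]{BLM2013}. They are Hoeffding's maximal inequality and Bernstein's inequality:
\begin{gather}
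E\max_{m\le N}\Big|\sum_jc_{mj}\varepsilon_j\Big|\le L\max_{m\le N}\Big\{2\log(2N)\sum_jc_{mj}^2\Big\}^{1/2},\label{hoeff}\\
P\Big(\Big|\sum_j\varepsilon_j\Big|>y\Big)\le2\exp\Big\{-\frac{y^2}{2\sum_jE\varepsilon_j^2+2Ly/3}\Big\}.\label{bern}
\end{gather}

The first lemma takes the place of a lower bound on $g$. Note that $g(v)$ is the integral of $f_X$ over the fibre $\chi_v=\{x\in\chi:V^\top x=v\}$. So $g$ is bounded, and it is positive and continuous in the interior of the convex set $\cS$.

\begin{lemma}\label{geom}
There is a ball $\cN$ centred at $z$ such that $E[1/g(S)\mid Z=z']\le C$ for $z'\in\cN$.
\end{lemma}

\begin{proof}
Let $v,v'\in\cS$ and $0<\theta<1$. Contraction by the factor $\theta$ towards a point of $\chi_{v'}$ maps $\chi_v$ into $\chi_{\theta v+(1-\theta)v'}$. Hence, as in Brunn's concavity principle,
\begin{equation}\label{contract}
g(\theta v+(1-\theta)v')\ge\theta^{k-r}g(v)/C.
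\end{equation}
Since $z$ is interior to the support $\mathcal Z$ of $Z$, we can fix $\theta$ and $\cN$ so that $(z'-\theta z'')/(1-\theta)\in\mathcal Z$ for all $z'\in\cN$ and $z''\in\mathcal Z$. Then \eqref{contract} gives $g(V^\top(z',u))\ge g(V^\top(z'',u))/C$. Integrating the reciprocals over $(z'',u)\in\chi$ yields
\[
E[1/g(S)\mid Z=z']\le CE[1/g(S)]=C\operatorname{vol}(\cS).\qedhere
\]
\end{proof}

We take $\cN$ closed, interior to $\mathcal Z$, and small enough for the smoothness in (R1). As $\int|y|^s|K(y)|dy<\infty$,
\begin{equation}\label{tail}
nE[|K_1|(1+|Y_1|)\ind\{Z_1\notin\cN\}]=O(nh^{l+s})=o(\sqrt{nh^l}).
\end{equation}
In proving (1) and (2) we may therefore replace $K_i$ by $K_i\ind\{Z_i\in\cN\}$, and we do so from now on. Lemma~\ref{geom} then gives
\begin{equation}\label{invg}
E[(|K_1|+K_1^2)/g(S_1)]\le Ch^l.
\end{equation}

\subsection*{Step 1: Linearization}

Define $e_i=(n-1)^{-1}\sum_{j\ne i}\omega(S_i,S_j)(D_j-q_i-\beta_i)$. Each summand has mean zero given $\cW_i$.

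\begin{lemma}\label{lin}
The remainders $R_i=\psi([\hat q_i],\cW_i)-\psi(q_i,\cW_i)+a_i(\beta_i+e_i)$ satisfy
\[
\sum_i|K_iR_i|=O_p\big(nE[|K_1|\beta_1^2]\big)+o_p(\sqrt{nh^l}).
\]
\end{lemma}

\begin{proof}
By (C6) it suffices to work on the event $\hat V\in\cA=\{A:|A-V|\le Mn^{-1/2}\}$, for fixed $M$. Consider $i=1$. If $S_1$ is not regular, then $|R_1|\le C|Y_1|=C|Y_1|\beta_1^2$. Suppose that $S_1$ is regular, and for $j\ge2$ put
\begin{gather*}
w_j(A)=\frac{\cH_b(A^\top(X_j-X_1))}{(n-1)G(S_1)},\qquad
\bar w_j=\frac{\ind\{|S_j-S_1|\le2b\}}{(n-1)b^rG(S_1)},\\
F(A)=\sum_jw_j(A),\qquad \bar F=\sum_j\bar w_j,\qquad
e(A)=\sum_jw_j(A)(D_j-q_1-\beta_1).
\end{gather*}
Then $e(V)=e_1$ and $\hat q_1=q_1+\beta_1+e(\hat V)/F(\hat V)$.

The function $\Psi(y)=\psi([q_1+y],\cW_1)$ is bounded by $C|Y_1|$ and has Lipschitz constant at most $C|Y_1|$. Moreover $|\Psi(y)-\Psi(0)+a_1y|\le C|Y_1|y^2$ for every real $y$, by Taylor's theorem if $|y|\le c-\kappa$ and by boundedness otherwise. Comparing $\psi([\hat q_1],\cW_1)$ with $\Psi(\beta_1+e_1)$, we obtain the basic inequality
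\begin{equation}\label{basic}
\begin{split}
|R_1|\le C|Y_1|\sup_{A\in\cA}\Big[&\beta_1^2+e_1^2+|e_1||F(A)-1|\\
&+\ind\{F(A)<\tfrac12\}+|e(A)-e_1|\Big].
\end{split}
\end{equation}
Its right side does not involve $\hat V$. We bound its conditional expectation $E_1$ given $\cW_1$.

Let $\eta=n^{-1/2}/b$, which tends to zero, and let $\nu=1/\{nb^rg(S_1)\}$. Since $\chi$ is bounded and $\cH$ is Lipschitz with support in $[-1,1]^r$,
\begin{equation}\label{lip}
|w_j(A)|\le C\bar w_j,\qquad |w_j(A)-w_j(A')|\le Cb^{-1}|A-A'|\bar w_j\qquad(A,A'\in\cA).
\end{equation}
By \eqref{reg}, $E_1\bar F\le C$ and $E_1\sum_j\bar w_j^2\le C\nu$. Thus $e_1$, $F(V)$ and $\bar F$ have conditional means $0$, $1$ and at most $C$, and conditional variances at most $C\nu$. Also $|F(A)-F(V)|\le C\eta\bar F$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
E_1\sup_{\cA}\big[e_1^2+|e_1||F(A)-1|+\ind\{F(A)<\tfrac12\}\big]\le C(\nu+\eta\sqrt\nu).
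\]

For the last term of \eqref{basic}, take a $bn^{-1/2}$-net $\cA_0$ of $\cA$ with $O(b^{-kr})$ points. We have $|q_j-q_1-\beta_1|\le Cb$ whenever $\bar w_j\ne0$, so \eqref{lip} gives
\[
\sup_{\cA}|e(A)-e_1|\le Cn^{-1/2}\bar F+\max_{A\in\cA_0}\Big|\sum_j\{w_j(A)-w_j(V)\}(D_j-q_j)\Big|.
\]
The coefficients in the last sum are at most $C\eta\bar w_j$ in absolute value. Apply \eqref{hoeff} given $\cW_1,X_2,\dots,X_n$, and then Jensen's inequality. This shows that $E_1$ of the right side is at most $C(n^{-1/2}+\eta\sqrt{\nu\log n})$.

By \eqref{rates}, $\eta\sqrt{\nu\log n}\le\{ng(S_1)\}^{-1/2}$. As $g$ is bounded, $E_1$ of the right side of \eqref{basic} is at most $C|Y_1|\{\beta_1^2+\rho_n/g(S_1)\}$. The same argument applies to each $i$, so (C3) and \eqref{invg} give
\[
E\Big[\ind\{\hat V\in\cA\}\sum_i|K_iR_i|\Big]\le CnE[|K_1|\beta_1^2]+Cnh^l\rho_n.
\]
The last term is $o(\sqrt{nh^l})$ by \eqref{rates}.
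\end{proof}

\subsection*{Step 2: Projection}

For a square integrable $\zeta=\zeta(\cW_1)$, the Cauchy--Schwarz inequality and \eqref{rows} give Schur's bound
\begin{equation}\label{schur}
E\big\{E(|\zeta\,\omega(S_1,S_2)|\mid S_2)^2\big\}\le CE\{\zeta^2|\omega(S_1,S_2)|\}\le CE\zeta^2.
\end{equation}
Let $\Pi(v)=E[K_1a_1\omega(S_1,v)]$.

\begin{lemma}\label{proj}
$\sum_iK_ia_ie_i=\sum_j(D_j-q_j)\Pi(S_j)+o_p(\sqrt{nh^l})$.
\end{lemma}

\begin{proof}
For $i\ne j$, let $\xi_{ij}=K_ia_i\omega(S_i,S_j)(D_j-q_i-\beta_i)$ and $\xi_j=E(\xi_{ij}\mid\cW_j)$. The difference $\xi_{ij}-\xi_j$ has mean zero given either $\cW_i$ or $\cW_j$. Two such differences are therefore uncorrelated unless they involve the same pair of observations. By \eqref{reg} and \eqref{invg},
\[
E\Big(\sum_iK_ia_ie_i-\sum_j\xi_j\Big)^2\le4E\xi_{12}^2\le CE\frac{K_1^2}{b^rg(S_1)}\le\frac{Ch^l}{b^r}=o(nh^l).
\]
Next, the variables
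\[
\xi_j-(D_j-q_j)\Pi(S_j)=E[K_ia_i\omega(S_i,S_j)(q_j-q_i-\beta_i)\mid\cW_j]
\]
are independent and centred. The factor $q_j-q_i-\beta_i$ is $O(b)$ where the weight is nonzero, so by \eqref{schur} each has variance at most $Cb^2h^l$. Their sum is $o_p(\sqrt{nh^l})$.
\end{proof}

\subsection*{Step 3: The two cases}

\begin{lemma}\label{cases}
$E[\Pi(S_1)-\ind\{t=l\}K_1\alpha(S_1)]^2=o(h^l)$.
\end{lemma}

\begin{proof}
By \eqref{schur}, replacing $K$ with another function $K'$ changes the bracket by at most $Ch^{l/2}\|K-K'\|_2$ in $L^2$. We may thus assume that $K$ is continuous with compact support.

Suppose that $t<l$, and let $\phi(S_1)=E(K_1a_1\mid S_1)$. Some coordinate of $Z$ varies along the fibres, with the same nonzero gradient on each. The part of a fibre on which $K_1\ne0$ therefore has volume $O(h)$, and $|\phi|\le Ch/g$. Since $\Pi(v)=E[\phi(S_1)\omega(S_1,v)]$, the bounds \eqref{schur} and \eqref{invg} give
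\[
E\Pi(S_1)^2\le CE\phi(S_1)^2=CE[K_1a_1\phi(S_1)]\le Ch^{l+1}.
\]

Suppose that $t=l$, so that $Z=BS$ for a matrix $B$. Let $\lambda=\alpha g/G$ at regular points and $\lambda=0$ elsewhere. Then $|\lambda|\le C$. Because $g$ is positive and continuous in the interior of $\cS$ and $c_0<1$, we have $\lambda\to\alpha$ locally uniformly there. At $v=V^\top(z+hy,u)$,
\[
\Pi(v)=\int\cH(w)\,K\Big(y-\frac bhBw\Big)\lambda(v-bw)\,dw.
\]
As $b/h\to0$, the difference $\Pi(v)-K(y)\alpha(v)$ tends to zero for every $y$ and every interior $u$. It is bounded, and it vanishes for $|y|>C$. The expectation in the lemma equals
\[
h^l\iint\{\Pi(v)-K(y)\alpha(v)\}^2f_X(z+hy,u)\,dy\,du,
\]
which is $o(h^l)$ by dominated convergence.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

Let $\varphi_i=\psi(q_i,\cW_i)-\tau(z)$ if $t<l$, and $\varphi_i=\psi^*(q_i,\cW_i)-\tau(z)$ if $t=l$. Lemmas~\ref{lin}--\ref{cases} and \eqref{star} give
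\begin{equation}\label{expand}
\begin{split}
\sum_iK_i\{\psi([\hat q_i],\cW_i)-\tau(z)\}={}&\sum_iK_i\varphi_i-\sum_iK_ia_i\beta_i\\
&+O_p\big(nE[|K_1|\beta_1^2]\big)+o_p(\sqrt{nh^l}).
\end{split}
\end{equation}
By (R2) and $|\beta|\le1$, both terms containing $\beta$ are $o_p(\sqrt{nh^l})$.

What is left is an ordinary kernel sum. We have $E(\varphi_1\mid Z_1)=\tau(Z_1)-\tau(z)$ and $|\varphi_1|\le C(1+|Y_1|)$. Taylor's theorem and the order of $K$ give $nE(K_1\varphi_1)=O(nh^{l+s})=o(\sqrt{nh^l})$. Substituting $Z_1=z+hy$, and using (R1) and dominated convergence, we get
\begin{gather*}
h^{-l}E(K_1\varphi_1)^2\to\|K\|_2^2f(z)E(\varphi_1^2\mid Z_1=z),\\
h^{-l}E\big[(K_1\varphi_1)^2\ind\{|K_1\varphi_1|>\epsilon\sqrt{nh^l}\}\big]\to0\qquad(\epsilon>0).
\end{gather*}
Hence the Lindeberg theorem applies to $(nh^l)^{-1/2}\sum_iK_i\varphi_i$. By Chebyshev's inequality, $(nh^l)^{-1}\sum_iK_i\to f(z)$ in probability. Dividing proves (1) and (2).

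Finally assume (R3), and put $N_n=nb^r\inf_{\cS}G$. Given $\cW_1$, each of $e_1$, $F(V)$ and $\bar F$ is a sum of independent terms bounded by $C/N_n$, with total variance at most $C/N_n$. By \eqref{bern}, the probability that it differs from its conditional mean by more than a fixed $\epsilon>0$ is $o(1/n)$. By \eqref{lip}, replacing $V$ with $\hat V\in\cA$ changes $e$ and $F$ by at most $C\eta\bar F$, and $|\beta_1|\le Cb$. A union bound over $i$ now gives $\max_i|\hat q_i-q_i|=o_p(1)$. With probability tending to one, no score is trimmed. \qed

\subsection*{Proof of Proposition~\ref{prop}}

By \eqref{tail} and (C5), condition (R2) follows once $E[|\beta(S)|\mid Z=z']\le Cb^{s_2}$ for $z'\in\cN$.

(1) Since $g$ is bounded, every point is regular for small $c_0$. Then $|\beta|\le Cb^{s_2}$, and (R3) follows from \eqref{rates}.

(2) By Taylor's theorem, $G-g$ and the numerator of $\beta$ are $O(b^{s_2})$ uniformly, and $g=O(b^{s_2})$ within distance $2b$ of the complement of $\cS$. Fix a large $L$. If $g(v)\ge Lb^{s_2}$, then $G(v)\ge g(v)/2$ and the ball of radius $2b$ about $v$ lies in $\cS$. By \eqref{contract} with $\theta=1/2$, the point $v$ is regular, and $|\beta(v)|\le Cb^{s_2}/g(v)$. If $g(v)<Lb^{s_2}$, the same bound follows from $|\beta|\le1$. Now apply Lemma~\ref{geom}.

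(3) Here $s_2=2$. Choose $\theta\in(0,1/2)$ with $\cH(w)\ge\cH(0)/2$ for $|w|\le3\theta$. For $v\in\cS$,
\[
G(v)\ge b^{-r}P(|S-v|\le3\theta b)/C\ge b^{k-r}/C.
\]
Let $v'\in\cS$ with $|v'-v|\le2b$, and consider the points $\theta v'+(1-\theta)v''$ with $v''\in\cS$ and $|v''-v|\le\theta b$. They lie within $3\theta b$ of $v$, and by convexity they fill a volume of at least $b^r/C$. On them $g\ge g(v')/C$, by \eqref{contract}. Hence $G(v)\ge g(v')/C$. Every point is therefore regular, and the assertion about (R3) follows.

By Taylor's theorem and the symmetry of $\cH$,
\[
|\beta(v)|\le Cb^2+Cb\sup_{|d|\le b}|g(v+d)-g(v)|/G(v).
\]
Let $v=V^\top x$, and let $\delta_1\le\delta_2$ be the two smallest distances from $x$ to the facets of $\chi$. Suppose that $\delta_1>Lb$, with $L$ large. Facets parallel to the fibres then impose no constraint on $\chi_v$ or $\chi_{v+d}$. There is a point $x_0\in\chi_v$ at distance at least $\delta_2/C$ from all the remaining facets: if the nearest facet is among them, move $x$ away from it by $\delta_2/2$ along the fibre, and otherwise take $x_0=x$.

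The polytope $\chi_{v+d}-Vd$ arises from $\chi_v$ by shifting these remaining constraints by $O(b)$. It thus lies between the dilates of $\chi_v$ about $x_0$ with ratios $1\pm Cb/\delta_2$. As $f_X$ is Lipschitz and bounded below, $|g(v+d)-g(v)|\le Cb\,g(v)/\delta_2$. Together with $|\beta|\le Cb$, this gives
\[
|\beta(V^\top x)|\le Cb\,\ind\{\delta_1\le Lb\}+Cb^2/\delta_2.
\]
Given $Z=z'\in\cN$, we have $P(\delta_1\le y)\le Cy$ and $P(\delta_2\le y)\le Cy^2$. The conditional mean of the right side is therefore $O(b^2)$. \qed

\subsection*{Calculation for Example 1}

For $0\le x\le1$, let $\mu_j(x)=\int_{-x}^1y^j\cH(y)dy$. The function $\mu_0$ increases from $1/2$ on $[0,3^{-1/2}]$ and then decreases to $1$. Thus $G\ge1/2$, and (R3) holds with $c_0=1/3$. Direct integration gives
\[
\mu_1(x)=\tfrac{35}{512}(1-x^2)^3(1-9x^2),\qquad \int_0^1\mu_1=0,\qquad \mu_0(1/3)=0.954\ldots<1.
\]
So $\mu_1(x)$ and $1/\mu_0(x)-1/\mu_0(1/3)$ both have the sign of $1/3-x$ on $[0,1)$. It follows that $\gamma=\int_0^1\mu_1/\mu_0>0$.

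The bias $\beta$ vanishes on $[b,1-b]$, and
\[
\beta(bx)=-\beta(1-bx)=\frac{b\,\mu_1(x)}{3\mu_0(x)}.
\]
Since $\alpha(u)=1-u$, we obtain $E(a_1\beta_1)=\{\gamma/3+o(1)\}b^2$ and $E\beta_1^2=O(b^3)$. Divide \eqref{expand} by $\sqrt{nh}=n^{7/16}$. The first sum on the right is $O_p(1)$, and the remainders are $o_p(1)$ because $n^{7/16}b^3\to0$. The subtracted sum has variance $o(1)$ and mean $\{\gamma/3+o(1)\}n^{5/48}$. Hence $\sqrt{nh}\{\tilde\tau_S(z)-\tau(z)\}\to-\infty$ in probability. The last paragraph of the proof of Theorem~\ref{main} does not use the bias condition, so the same is true of $\hat\tau_S(z)$. \qed

\end{document}
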